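# A Direct Convergence Proof for an Augmented Lagrangian Coordination-Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence result of Hours and Jones for their two-level method for distributed non-convex programs. The central claim is that the inner block-coordinate descent (BCD) iterates converge when the data are semi-algebraic. This is usually deduced from the nonsmooth Kurdyka-Łojasiewicz (KL) inequality and an abstract convergence theorem. Neither is used here. Instead, each step is bounded by the length of a separate piece of one bounded semi-algebraic curve. The only geometric inputs are the Tarski-Seidenberg theorem and the piecewise monotonicity of semi-algebraic functions of one variable. The resulting length bound is independent of the initial guess. Convergence of the outer iterates to a KKT point is also proven in full.

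## I. Introduction

Predictive control of a network of nonlinear systems leads to non-convex nonlinear programs (NLP) whose agents are coupled through costs and constraints. Hours and Jones [1] solve such programs with two nested loops. The outer loop updates the multipliers of an augmented Lagrangian. In the inner loop, the agents take turns solving convex quadratic programs (QP). Their convergence result has two parts: the outer iterates converge locally to a KKT point [1, Theorem 1], and the whole inner sequence converges to a critical point [1, Theorem 3]. The first part is a compactness argument of classical type [12]. The difficulty lies in the second.

In [1], the second part rests on the nonsmooth KL inequality [3] and on a convergence theorem of Attouch, Bolte and Svaiter [2]. This route was streamlined in [4]. The shortest complete version known to us is that of Lewis and Tian [5, Sections 4–6], which has four stages:

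1. A concave desingularising function is constructed for smooth functions.
2. The resulting inequality is extended to nonsmooth functions by stratification.
3. The limit set of the iterates is analysed, and the inequality is made uniform near it.
4. Concavity gives a recursion between consecutive step lengths, which is then summed.

These results cover more general objectives than those of [1]. For the theorem of [1], we replace all four stages by one selection and one integration (Lemma 6).

Our starting point is the *talweg*, a curve that picks a point of least gradient norm on each level set. It underlies Kurdyka's proof of his inequality [6] and is studied in [8]. D'Acunto and Kurdyka [7] bound the length of continuous gradient trajectories by comparing them with it. That comparison works level by level, whereas a sequence skips levels. We fill the gaps by adding a scalar variable $u$ and replacing the objective $f(z)$ by $f(z)+au^2$. A step of length $\Delta$ then supplies a whole interval of levels, of length $a\Delta^2$, on which the comparison applies.

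We have not seen this use of the extra variable elsewhere, although related ideas are known. Adding a squared step to the objective is familiar from inertial methods [10]. Josz [11] obtains uniform length bounds for the gradient method through the KL inequality. Kurdyka's lectures [9] announce length estimates for discrete trajectories in the polynomial case, whose details we have not compared with ours.

Sections II and III fix the tools and the setting. Sections IV and V treat the outer and inner loops. Section VI illustrates the construction.

## II. Background

Norms are Euclidean unless marked otherwise, and $d(x,S)$ is the distance from a point $x$ to a set $S$.

**Definition 1 (Normal cone).** For a convex set $\Omega\subset\mathbb R^n$ and $z\in\Omega$,
$$\mathcal N_\Omega(z):=\{v\in\mathbb R^n \mid v^\top(x-z)\le 0\ \text{ for all } x\in\Omega\}.$$

If $z$ minimises a differentiable function $g$ over $\Omega$, then $-\nabla g(z)\in\mathcal N_\Omega(z)$. If $\Omega=\{x\mid Ax\le b\}$, the normal cone consists of the vectors $A^\top\lambda$ with $\lambda\ge0$ and $\lambda^\top(b-Az)=0$ [13, Chapter 6].

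We use three textbook results.

**Lemma 1 (Descent lemma).** *If $g$ is $C^2$ and $\|\nabla^2g\|\le C$ on the segment $[x,x+h]$, then $g(x+h)\le g(x)+\nabla g(x)^\top h+\frac C2\|h\|^2$.*

A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is.

**Lemma 2 (Tarski-Seidenberg [14, Section 2.2]).** *A set defined from semi-algebraic sets by a finite formula, using logical connectives and quantifiers over real variables, is semi-algebraic.*

In particular, sums, products and derivatives of semi-algebraic functions are semi-algebraic.

**Lemma 3 (Monotonicity [15, 4.1]).** *Let $T\subset\mathbb R$ and $\gamma:T\to\mathbb R$ be semi-algebraic. After removal of finitely many points, $T$ is a finite union of open intervals, on each of which $\gamma$ is $C^1$ and monotone.*

If $\gamma$ is also bounded, then $\int_T|\dot\gamma|<\infty$, since each interval contributes at most $2\sup|\gamma|$.

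## III. Problem formulation

The program studied in [1] is
$$\operatorname*{minimise}_{z}\ J(z)\quad\text{s.t.}\quad H(z)=0,\qquad z\in\mathcal Z:=\mathcal Z_1\times\dots\times\mathcal Z_N. \tag{1}$$
Here $z=(z_1,\dots,z_N)\in\mathbb R^n$, and each $\mathcal Z_i$ is a non-empty polytope. Thus $\mathcal Z=\{z\mid Az\le b\}$ is convex and compact. The objective is $J(z)=\sum_iJ_i(z_i)+Q(z)$. The map $H:\mathbb R^n\to\mathbb R^r$ stacks the local constraints $F_i(z_i)$ and the coupling constraint $G(z)$. A point is *regular* if the Jacobian $\nabla H$ has rank $r$ there.

A *KKT point* is a triple $(z,\mu,\lambda)$ such that
$$\begin{gathered}\nabla J(z)+\nabla H(z)^\top\mu+A^\top\lambda=0,\qquad H(z)=0,\\ z\in\mathcal Z,\qquad \lambda\ge0,\qquad \lambda^\top(b-Az)=0.\end{gathered}\tag{2}$$
Its first component is called a *critical point* of (1).

**Assumption 1 (Smoothness and semi-algebraicity).** The functions $J_i$, $Q$, $F_i$ and $G$ are $C^2$ and semi-algebraic.

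**Assumption 2 (Isolation).** The triple $(z^*,\mu^*,\lambda^*)$ is an isolated solution of (2).

Assumption 2 concerns only the outer loop. The second-order and strict complementarity conditions that accompany it in [1] will not be needed.

## IV. Outer loop: Multiplier iterations

For $\rho>0$ and $\mu\in\mathbb R^r$, set
$$L_\rho(z,\mu):=J(z)+\mu^\top H(z)+\frac\rho2\|H(z)\|^2 .$$
Gradients of $L_\rho$ are taken with respect to $z$.

### A. Algorithm description

**Algorithm 1** (from [1]). Choose $\mu_0$, $\rho_0>1$, $\epsilon_0>0$ and $\beta>1$. For $k=0,1,\dots$:

1. Find $z_k\in\mathcal Z$ with $d\big(0,\nabla L_{\rho_k}(z_k,\mu_k)+\mathcal N_{\mathcal Z}(z_k)\big)\le\epsilon_k$.
2. Set $\mu_{k+1}=\mu_k+\rho_kH(z_k)$, $\ \epsilon_{k+1}=\epsilon_k/\rho_k$ and $\rho_{k+1}=\beta\rho_k$.

The subscript $k$ always counts outer iterations. In practice one stops when $\|H(z_k)\|$ is small, but the analysis concerns the infinite sequence.

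Clearly $\rho_k\to\infty$ and $\epsilon_k\to0$. By the description of the normal cone, step 1 provides $\lambda_k$ and $e_k$ with $\|e_k\|\le\epsilon_k$ and
$$\nabla L_{\rho_k}(z_k,\mu_k)+A^\top\lambda_k=e_k,\qquad \lambda_k\ge0,\qquad\lambda_k^\top(b-Az_k)=0. \tag{3}$$

### B. Convergence analysis

**Lemma 4 (Local uniqueness).** *Under Assumption 2, $(\mu^*,\lambda^*)$ is the only multiplier pair of $z^*$. Moreover, some closed ball of positive radius centred at $z^*$ contains no other critical point of (1).*

*Proof.* With $z=z^*$ fixed, the solutions $(\mu,\lambda)$ of (2) form a convex set. It has an isolated point, so it is a singleton.

Suppose that there are KKT points $(z^{(j)},\mu^{(j)},\lambda^{(j)})$ with $z^*\ne z^{(j)}\to z^*$. If the multipliers have a limit point, it must be $(\mu^*,\lambda^*)$, which contradicts isolation. Otherwise their norms tend to infinity, and the normalised multipliers have a limit point $(\hat\mu,\hat\lambda)\neq0$. By (2), it satisfies $\nabla H(z^*)^\top\hat\mu+A^\top\hat\lambda=0$, $\hat\lambda\ge0$ and $\hat\lambda^\top(b-Az^*)=0$. Then $(\mu^*+\hat\mu,\lambda^*+\hat\lambda)$ is a second multiplier pair of $z^*$, again a contradiction. ∎

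The next statement is Theorem 1 of [1]. Its proof is the classical one [12, Chapter 2].

**Theorem 1 (Local convergence to a KKT point).** *Let Assumptions 1 and 2 hold. Let $\mathcal B$ be any closed ball centred at $z^*$ that contains no other critical point of (1). Suppose that $z_k\in\mathcal Z\cap\mathcal B$ and that (3) holds, where*

- *$\rho_k\to\infty$ and $e_k\to0$,*
- *$\{\mu_k\}$ and $\{\lambda_k\}$ are bounded,*
- *every limit point of $\{z_k\}$ is regular.*

*Then $z_k\to z^*$, $\ \tilde\mu_k:=\mu_k+\rho_kH(z_k)\to\mu^*$ and $\lambda_k\to\lambda^*$.*

*Proof.* The first equation in (3) reads
$$\nabla J(z_k)+\nabla H(z_k)^\top\tilde\mu_k+A^\top\lambda_k=e_k. \tag{4}$$
Suppose that $\|\tilde\mu_k\|\to\infty$ along a subsequence. Dividing (4) by $\|\tilde\mu_k\|$ and extracting again gives a unit vector in the kernel of $\nabla H(z')^\top$, for some limit point $z'$. This contradicts regularity. Hence $\{\tilde\mu_k\}$ is bounded, and $H(z_k)=(\tilde\mu_k-\mu_k)/\rho_k\to0$.

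By (3) and (4), every limit point of the bounded sequence $(z_k,\tilde\mu_k,\lambda_k)$ therefore solves (2). Its first component lies in $\mathcal B$, so it equals $z^*$. By Lemma 4, its multipliers are $(\mu^*,\lambda^*)$. A bounded sequence with a single limit point converges. ∎

**Remark 1.** In [1], $\mathcal B$ is the closed ball whose radius is denoted $\min\{\kappa,\nu\}$. The proof there also uses uniqueness of the critical point in this closed ball. This requirement cannot be dropped, since a constant sequence at a second regular KKT point would meet all the other hypotheses.

## V. Inner loop: Length of the BCD iterates

Fix $\rho>0$ and $\mu$, and write $f:=L_\rho(\cdot,\mu)$. By Assumption 1, $f$ is $C^2$ and semi-algebraic.

### A. Algorithm description

One sweep leads from $z^l$ to $z^{l+1}$ through the points
$$y^{l,i}:=(z_1^{l+1},\dots,z_i^{l+1},z_{i+1}^l,\dots,z_N^l),\qquad y^{l,0}=z^l,\quad y^{l,N}=z^{l+1}.$$
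Let $\nabla_i$ denote the gradient with respect to block $i$.

**Algorithm 2** (from [1]). Choose $z^0\in\mathcal Z$. For $l=0,1,\dots$ and $i=1,\dots,N$, put $M_i^l:=B_i^l+\alpha_i^lI$ and
$$z_i^{l+1}:=\operatorname*{argmin}_{x\in\mathcal Z_i}\ \nabla_if(y^{l,i-1})^\top(x-z_i^l)+\tfrac12(x-z_i^l)^\top M_i^l(x-z_i^l).$$

Let $C_i$ be any upper bound on $\|\nabla^2_{ii}f\|$ over $\mathcal Z$. The constant used in [1] is such a bound, by the triangle inequality. The parameters are restricted as in [1].

**Assumption 3 (Regularisation).** For all $i$ and $l$, the matrix $B_i^l$ is symmetric, $C_iI\prec B_i^l\prec2C_iI$, and $0<\alpha_i^-\le\alpha_i^l\le\alpha_i^+$.

### B. Convergence analysis

Let $K$ be a Lipschitz constant of $\nabla f$ on $\mathcal Z$, and define
$$\Delta_l:=\|z^{l+1}-z^l\|,\qquad a:=\min_i\alpha_i^-,\qquad c:=K\sqrt N+\max_i\,(2C_i+\alpha_i^+).$$
The first lemma is standard [1], [2], [4]. We include its proof for completeness.

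**Lemma 5 (Estimates for one sweep).** *Under Assumption 3, for every $l$,*
$$f(z^{l+1})+a\Delta_l^2\le f(z^l), \tag{5}$$
$$d\big(0,\nabla f(z^{l+1})+\mathcal N_{\mathcal Z}(z^{l+1})\big)\le c\Delta_l, \tag{6}$$
$$\nabla f(z^{l+1})^\top(z^{l+1}-x)\le c\Delta_l\,\|z^{l+1}-x\|\quad\text{for all }x\in\mathcal Z. \tag{7}$$

*Proof.* Put $h_i:=z_i^{l+1}-z_i^l$. Optimality in the $i$-th QP gives
$$v_i:=-\nabla_if(y^{l,i-1})-M_i^lh_i\in\mathcal N_{\mathcal Z_i}(z_i^{l+1}).$$
Since $z_i^l\in\mathcal Z_i$, we have $v_i^\top h_i\ge0$. Hence $\nabla_if(y^{l,i-1})^\top h_i\le-(C_i+a)\|h_i\|^2$, and Lemma 1 yields $f(y^{l,i})\le f(y^{l,i-1})-a\|h_i\|^2$. Summing over $i$ proves (5).

The vector $v:=(v_1,\dots,v_N)$ lies in $\mathcal N_{\mathcal Z}(z^{l+1})$. The $i$-th block of $\nabla f(z^{l+1})+v$ is
$$\nabla_if(z^{l+1})-\nabla_if(y^{l,i-1})-M_i^lh_i .$$
As $\|z^{l+1}-y^{l,i-1}\|\le\Delta_l$ and $\|M_i^l\|\le2C_i+\alpha_i^+$, we get $\|\nabla f(z^{l+1})+v\|\le c\Delta_l$. This proves (6). It also proves (7), by the Cauchy-Schwarz inequality and $v^\top(z^{l+1}-x)\ge0$. ∎

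The next lemma takes the place of the KL theory.

**Lemma 6 (Finite length).** *There is a finite constant $\Lambda$, depending only on $f$, $\mathcal Z$, $a$ and $c$, such that every sequence in $\mathcal Z$ satisfying (5) and (7) obeys $\sum_l\Delta_l\le\Lambda$.*

*Proof.* **Selecting a curve.** Let $W$ be the set of triples $(s,u,z)\in\mathbb R\times\mathbb R\times\mathcal Z$ such that
$$0\le u\le s\le\operatorname{diam}\mathcal Z,\qquad \nabla f(z)^\top(z-x)\le cs\,\|z-x\|\quad\text{for all }x\in\mathcal Z. \tag{8}$$
This set is closed and bounded, and it is semi-algebraic by Lemma 2. Call $f(z)+au^2$ the *level* of a triple, and let $T$ be the set of levels attained on $W$.

For $t\in T$, the triples in $W$ of level $t$ form a non-empty compact set. Let $(s(t),u(t),z(t))$ be its lexicographically smallest element. In particular, $s(t)$ is the least value of $s$ at level $t$. This curve is bounded, and it is semi-algebraic by Lemma 2. By Lemma 3, all but finitely many points of $T$ are interior points near which the curve is $C^1$, and
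$$\omega(t):=c\,\|\dot z(t)\|+2a\,|\dot u(t)|$$
is integrable over $T$. Set $\Lambda:=\frac1a\int_T\omega$.

**Differentiating along it.** At such a point $t$, apply (8) to $(s(t),u(t),z(t))$ with $x=z(t-h)$. Dividing by $h$ and letting $h\downarrow0$ gives $\nabla f(z(t))^\top\dot z(t)\le c\,s(t)\|\dot z(t)\|$. Now differentiate the identity $t=f(z(t))+au(t)^2$ and use $0\le u(t)\le s(t)$:
$$1=\nabla f(z(t))^\top\dot z(t)+2a\,u(t)\dot u(t)\le s(t)\,\omega(t). \tag{9}$$

**Comparing with the steps.** To step $l$ attach the open interval
$$I_l:=\big(f(z^{l+1}),\ f(z^{l+1})+a\Delta_l^2\big).$$
By (5), these intervals are pairwise disjoint. Every $t\in I_l$ is the level of a triple $(\Delta_l,u,z^{l+1})$ with $0<u<\Delta_l$, and this triple lies in $W$ by (7). Hence $I_l\subset T$, and $s(t)\le\Delta_l$ on $I_l$. Integrating (9) over $I_l$ gives
$$a\Delta_l^2\le\Delta_l\int_{I_l}\omega .$$
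Thus $\Delta_l\le\frac1a\int_{I_l}\omega$, which also holds when $\Delta_l=0$. Summing over the disjoint intervals gives $\sum_l\Delta_l\le\Lambda$. ∎

Theorem 3 of [1] follows, together with a uniform bound on the length.

**Theorem 2 (Convergence of Algorithm 2).** *Under Assumptions 1 and 3, the iterates of Algorithm 2 converge to a point $z^\infty\in\mathcal Z$ with*
$$0\in\nabla L_\rho(z^\infty,\mu)+\mathcal N_{\mathcal Z}(z^\infty).$$
*Their total length is at most $\Lambda$, for every initial point and every admissible choice of $B_i^l$ and $\alpha_i^l$.*

*Proof.* By Lemmas 5 and 6, $\sum_l\Delta_l\le\Lambda$. So $\{z^l\}$ converges to some $z^\infty\in\mathcal Z$, and $\Delta_l\to0$. Passing to the limit in (7) gives $\nabla f(z^\infty)^\top(z^\infty-x)\le0$ for all $x\in\mathcal Z$. This says that $-\nabla f(z^\infty)\in\mathcal N_{\mathcal Z}(z^\infty)$. ∎

It remains to join the two loops.

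**Corollary 1 (Convergence of the two-level method).** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold in each outer iteration. Then Algorithm 2 completes step 1 of Algorithm 1 in finitely many sweeps. Suppose also, as in [1], that the outer iterates eventually stay in $\mathcal B$, that their limit points are regular, and that $\{\mu_k\}$ and $\{\lambda_k\}$ are bounded. Then $(z_k,\mu_k,\lambda_k)\to(z^*,\mu^*,\lambda^*)$.*

*Proof.* One of the first $m$ sweeps has $\Delta_l\le\Lambda/m$. By (6), the tolerance $\epsilon_k$ is therefore met within $1+c\Lambda/\epsilon_k$ sweeps, where $c$ and $\Lambda$ are the constants of the $k$-th inner problem. The second claim follows from Theorem 1, since $\mu_{k+1}=\tilde\mu_k$. ∎

**Remark 2.** In [1], the inner loop stops when $\|z^{l+1}-z^l\|_\infty\le\tau$. By (6), any positive $\tau\le\epsilon_k/(c\sqrt n)$ guarantees the required accuracy. Moreover, (5) alone forces $\Delta_l\to0$. Semi-algebraicity is therefore not needed for finite termination of the inner loop, nor is it used in Theorem 1. It serves only for the length bound and the convergence of the whole inner sequence.

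## VI. Worked example

Take $N=1$, $\mathcal Z=[0,1]$ and $f(z)=z^2$, with $C_1=2$, $B_1^l=3$, $\alpha_1^l=1$ and $z^0=1$. Algorithm 2 halves the iterate at each sweep, so $z^l=2^{-l}$ and $\Delta_l=2^{-l-1}$. One checks directly that (5) and (7) hold with $a=1$ and $c=2$. With these constants,
$$W=\{(s,u,z)\mid 0\le u\le s,\ 0\le z\le s,\ s\le1\},\qquad T=[0,2].$$
The selected curve is $s(t)=u(t)=z(t)=\sqrt{t/2}$. Hence $\omega(t)=\sqrt{2/t}$, and (9) is an equality. The intervals $I_l=(\Delta_l^2,2\Delta_l^2)$ are disjoint, and $s(t)\le\Delta_l$ on $I_l$. Lemma 6 gives the bound $\Lambda=4$, while the actual length is $1$.
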